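# Weights of Nearly Convex Sets and Optimality Conditions for Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

The weights of a set $B$ are the numbers $t\in[0,1]$ with $tB+(1-t)B\subset B$. We prove that $B$ is convex if and only if its weights generate the ring $\mathbb R$. We determine which algebraic weights follow from an arbitrary family of real weights, and classify the sets of weights whose rational span is a field, including all those consisting of algebraic numbers. A set with analytic line sections is shown to be convex whenever its weights have positive Hausdorff dimension. Finally, for nearly semiconvexlike maps whose non-solid constraint lies in a finite dimensional space, we find the families of weights that make the interior assumption unnecessary in the Farkas-Minkowski theorem and, under a dual constraint qualification, in the multiplier rule for weak $E$-minimisers. The two answers differ.

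## 1. Introduction

A set $B$ is nearly convex if $\alpha B+(1-\alpha)B\subset B$ for some $\alpha\in(0,1)$. Huang [11] used this notion to define nearly semiconvexlike set-valued maps, for which he obtained an alternative theorem and a multiplier rule. His starting point is the density in $[0,1]$ of the set $\Omega$ of all weights of $B$ [11, Lemma 1]. An interior point then supplies the missing convexity, as it does in the duality theory of [1]. We ask what $\Omega$ can actually be, and how large it must be before interior points are no longer needed.

For real-valued functions on convex domains, Kuhn [14] proved that a nontrivial set of weights is the trace on $[0,1]$ of a subfield of $\mathbb R$. The problem for sets, whose study goes back to Green and Gustin [8], is less well understood. The weights generated by one number were described as values of certain polynomials by Pinch [16] and by Fenner, Green and Homer [6]; see also Campbell [3]. The closest classification known to us is that of Kolpakov [12], who found all closed classes of *rational* weights, in the language of probabilities generated by Boolean functions.

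Our basic result, Theorem 1, applies to any family $A$ of real weights. It produces new weights from a congruence and from strict inequalities at the real homomorphisms of the ring $\mathbb Z[A]$. It is related to Krivine's theorem on archimedean semirings [13], which would only express a multiple of the number in question as a sum of weights. We deduce that $A$ forces convexity exactly when $\mathbb Z[A]=\mathbb R$. We also extend Kolpakov's classification to all weight sets whose rational span is a field. The larger class of weight sets of finite characteristic, defined below, is classified up to boundary values. We do not classify the remaining weight sets, but our other theorems apply to them too.

Section 2 contains definitions and two lemmas on integer polynomials. Section 3 treats the structure and the size of weight sets. Section 4 gives the exact conditions on $A$ under which Huang's alternative theorem and multiplier rule hold without interior points, when the space carrying the non-solid constraint is finite dimensional.

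## 2. Notations and Preliminaries

Vector spaces are real, with null element $O$. Subrings contain $1$, ring homomorphisms preserve it, and the zero ring is allowed as a quotient. The letter $A$ always denotes a nonempty subset of $(0,1)$.

**Definition 1.** For a subset $B$ of a vector space, put
$$\Omega(B)=\{t\in[0,1]\mid tB+(1-t)B\subset B\}.$$
A *weight set* is a set $\Omega(B)$ different from $\{0,1\}$.

**Lemma 1.** *A subset $\Omega$ of $[0,1]$ has the form $\Omega(B)$ if and only if it contains $0,1$ and is closed under the operation*
$$(t,a,b)\mapsto ta+(1-t)b.\tag{1}$$

*Proof.* If $c=ta+(1-t)b$, then
$$cx+(1-c)y=t\big(ax+(1-a)y\big)+(1-t)\big(bx+(1-b)y\big).$$
This proves necessity. Conversely, a set $\Omega$ with the stated properties satisfies $\Omega(\Omega)=\Omega$. ∎

Let $\langle A\rangle$ be the smallest weight set containing $A$. Thus $\beta\in\langle A\rangle$ means that every set having all the weights in $A$ also has the weight $\beta$. Weight sets are closed under products and under $t\mapsto1-t$.

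A *Boolean algebra of idempotents* in a ring is a set of idempotents that contains $0$ and is closed under products and under $e\mapsto 1-e$. Such a set is also closed under (1).

**Definition 2.** The *quadruple* $(R,\mathfrak a,\mathcal B,\Sigma)$ of $A$ consists of

- the ring $R=\mathbb Z[A]$;
- the ideal $\mathfrak a$ of $R$ generated by the numbers $a(1-a)$, $a\in A$;
- the Boolean algebra of idempotents $\mathcal B\subset R/\mathfrak a$ generated by the residues of $A$;
- the set $\Sigma$ of ring homomorphisms $\sigma:R\to\mathbb R$ with $\sigma(A)\subset[0,1]$.

We write $\Lambda\subset R$ for the preimage of $\mathcal B$. The quadruple of a weight set $\Omega$ is that of $\Omega\cap(0,1)$.

Let $P$ be the kernel of the evaluation map $\mathbb Z[x_a\mid a\in A]\to R$, $x_a\mapsto a$. With the topology of pointwise convergence, $\Sigma$ is the common zero set of $P$ in $[0,1]^A$. It is compact and contains the inclusion of $R$ in $\mathbb R$.

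**Lemma 2.** (i) *If $\beta\in\langle A\rangle$, then $\beta\in\Lambda$ and $0\leqslant\sigma(\beta)\leqslant1$ for all $\sigma\in\Sigma$.*

(ii) *Every element of $\Lambda$ is the value of some $f\in\mathbb Z[x_a\mid a\in A]$ that maps $\{0,1\}^A$ into $\{0,1\}$.*

*Proof.* In each part, the numbers with the asserted property include $0$, $1$ and $A$, and are closed under (1). In (ii) they are also closed under adding elements of $\mathfrak a$. ∎

From now on, put $Q=[0,1]^n$ and $\omega(x)=\sum_i x_i(1-x_i)$. The zeros of $\omega$ in $Q$ are the vertices. For $j\in\{0,\dots,N\}^n$, put
$$e_j(x)=\prod_i x_i^{j_i}(1-x_i)^{N-j_i},\qquad \nu_j=\prod_i\binom N{j_i}.$$
The next lemma is known for $n=1$ [6]. Its positivity step is a variant of Pólya's theorem with corner zeros [17].

**Lemma 3.** *Let $p\in\mathbb Z[x_1,\dots,x_n]$ satisfy $c\omega\leqslant p\leqslant1-c\omega$ on $Q$ for some $c>0$. Then $p(a_1,\dots,a_n)\in\langle A\rangle$ for all $a_1,\dots,a_n\in A$.*

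*Proof.* Let $N\geqslant2\deg p$. Multiplying each monomial $\prod x_i^{m_i}$ by $\prod(x_i+(1-x_i))^{N-m_i}$ gives
$$p=\sum_j b_j\nu_je_j,\qquad b_j\nu_j\in\mathbb Z.$$
The contribution of this monomial to $b_j$ is $\prod_i\rho(j_i,m_i)$, where
$$\rho(k,m)=\prod_{l=0}^{m-1}\frac{k-l}{N-l}.$$
All these factors have modulus at most $1$. The first is $s=k/N$, and the others differ from $s$ by $l(1-s)/(N-l)\leqslant2m(1-s)/N$. Hence $|\rho(k,m)-s^m|\leqslant2m^2s(1-s)/N$. Telescoping the product over $i$, we obtain
$$|b_j-p(j/N)|\leqslant\frac CN\,\omega(j/N),$$
where $C$ depends only on $p$. For $N\geqslant C/c$ it follows that $0\leqslant b_j\leqslant1$. Thus $p=\sum k_je_j$ with integers $0\leqslant k_j\leqslant\nu_j$.

For $t_1,\dots,t_r\in A$ and $S\subset\{0,1\}^r$, the number
$$\sum_{\varepsilon\in S}\prod_l t_l^{\varepsilon_l}(1-t_l)^{1-\varepsilon_l}$$
belongs to $\langle A\rangle$. This follows by induction on $r$, splitting $S$ according to the last coordinate and using (1). Let the list $t_1,\dots,t_{nN}$ consist of $N$ copies of each $a_i$. Exactly $\nu_j$ words have $j_i$ ones in the $i$-th block for every $i$. Putting $k_j$ of them into $S$, for each $j$, gives $p(a_1,\dots,a_n)$. ∎

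The following approximation lemma is classical; see [7].

**Lemma 4.** *A continuous function $\varphi$ on $Q$ with integer values at the vertices is a uniform limit of integer polynomials.*

*Proof.* If $j/N$ is not a vertex, then $\nu_j\geqslant N$. Hence $\sum_j\lfloor\varphi(j/N)\nu_j\rfloor e_j$ differs from the Bernstein polynomial of $\varphi$ by at most $N^{-1}\sum_j\nu_je_j=N^{-1}$. ∎

## 3. Weight Sets and Their Classification

We begin by showing that Lemma 2(i) has a converse when its inequalities are strict.

**Theorem 1.** *If $\beta\in\Lambda$ and $0<\sigma(\beta)<1$ for all $\sigma\in\Sigma$, then $\beta\in\langle A\rangle$.*

*Proof.* Represent $\beta$ by a polynomial $f$ as in Lemma 2(ii). We shall add an element of $P$ to $f$ so that Lemma 3 applies.

The compact set $\{x\in[0,1]^A\mid f(x)\notin(0,1)\}$ contains no common zero of $P$. Hence finitely many elements of $P$ have no common zero on it. Let $g\in P$ be the sum of their squares. Denote by $x_1,\dots,x_n$ the variables occurring in $f$ or $g$, and by $a_1,\dots,a_n$ the corresponding weights. On $Q$ we have
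$$g(x)=0\ \Longrightarrow\ 0<f(x)<1.\tag{2}$$
In particular, $g>0$ at every vertex.

Write $f=L+\sum_i x_i(1-x_i)r_i$, where the $r_i$ are polynomials and $L$ is affine in each variable. As $L=f$ at the vertices, we have $0\leqslant L\leqslant1$ on $Q$. So there is $C>0$ with
$$-C\omega\leqslant f\leqslant1+C\omega\quad\text{on }Q.\tag{3}$$

We claim that each $\xi\in Q$ has an open neighbourhood $U_\xi$ in $Q$, and constants $q_\xi\in\mathbb R$, $c_\xi>0$, such that
$$c_\xi\omega\leqslant f+q_\xi g\omega\leqslant1-c_\xi\omega\quad\text{on }U_\xi,\tag{4}$$
with $q_\xi\in\mathbb Z$ if $\xi$ is a vertex.

If $\xi$ is not a vertex, choose $q_\xi$ so that the middle term of (4) lies in $(0,1)$ at $\xi$. This is possible when $g(\xi)\neq0$ because $\omega(\xi)>0$, and when $g(\xi)=0$ by (2). Continuity then gives (4).

If $\xi$ is a vertex with $f(\xi)=0$, take $c_\xi=1$ and an integer $q_\xi$ with $q_\xi g(\xi)>C+1$. Near $\xi$, the left inequality follows from (3) and the right one from continuity. If $f(\xi)=1$, argue in the same way with $q_\xi g(\xi)<-C-1$. This proves the claim.

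Shrink each $U_\xi$ so that it contains no vertex other than possibly $\xi$. Take a finite subcover and a subordinate partition of unity $(\chi_\xi)$. The function $\varphi=\sum\chi_\xi q_\xi$ has integer values at the vertices, and
$$c\omega\leqslant f+\varphi g\omega\leqslant1-c\omega\quad\text{on }Q$$
for some $c>0$. By Lemma 4 there is an integer polynomial $q$ with $|q-\varphi|g\leqslant c/2$ on $Q$. Lemma 3 applies to $p=f+qg\omega$, with the constant $c/2$. Since $g\in P$, we get $\beta=p(a_1,\dots,a_n)\in\langle A\rangle$. ∎

**Corollary 1.** *An algebraic number $\beta\in(0,1)$ belongs to $\langle A\rangle$ if and only if $\beta\in\Lambda$ and $\sigma(\beta)\in[0,1]$ for all $\sigma\in\Sigma$. In particular, $A$ forces midpoint convexity if and only if $1/2\in R$ and $\mathfrak a=R$.*

*Proof.* Each $\sigma(\beta)$ is a conjugate of $\beta$, and so differs from $0$ and $1$. Apply Theorem 1 and Lemma 2. For the last assertion, note that $1/2$ is idempotent modulo $\mathfrak a$ only if $1/4\in\mathfrak a$. ∎

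**Theorem 2.** *We have $\langle A\rangle=[0,1]$ if and only if $\mathbb Z[A]=\mathbb R$. Thus a subset of a vector space is convex if and only if its weights generate the ring $\mathbb R$.*

*Proof.* Necessity follows from $\langle A\rangle\subset\mathbb Z[A]$. If $R=\mathbb R$, then the nonzero ideal $\mathfrak a$ equals $\mathbb R$, and so $\Lambda=\mathbb R$. The identity is the only ring endomorphism of $\mathbb R$. Hence Theorem 1 applies to every $\beta\in(0,1)$. ∎

We turn to the classification. A weight set has *finite characteristic* if its ideal $\mathfrak a$ contains a positive integer. This holds whenever the weight set contains an algebraic number other than $0,1$. It fails for the set generated by one transcendental number.

**Definition 3.** A quadruple $(R,\mathfrak a,\mathcal B,\Sigma)$ is *admissible* if the following conditions hold.

(a) $R$ is a subring of $\mathbb R$, and $\mathfrak a$ is an ideal that contains a positive integer and is annihilated by every ring homomorphism $R\to\mathbb F_2$.

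(b) $\mathcal B$ is a Boolean algebra of idempotents that generates the ring $R/\mathfrak a$.

(c) $\Sigma$ is a compact set of ring homomorphisms $R\to\mathbb R$ containing the inclusion, and some $\theta\in R$ satisfies $0<\sigma(\theta)<1$ for all $\sigma\in\Sigma$.

For such a quadruple, let $\Lambda$ be the preimage of $\mathcal B$, and put
$$\begin{aligned}\Omega^-&=\{0,1\}\cup\{\beta\in\Lambda\mid0<\sigma(\beta)<1,\ \forall\sigma\in\Sigma\},\\ \Omega^+&=\{\beta\in\Lambda\mid0\leqslant\sigma(\beta)\leqslant1,\ \forall\sigma\in\Sigma\}.\end{aligned}$$

**Theorem 3.** (i) *The quadruple of a weight set of finite characteristic is admissible.*

(ii) *For every admissible quadruple, $\Omega^-$ and $\Omega^+$ are weight sets. A weight set $\Omega$ has this quadruple if and only if $\Omega^-\subset\Omega\subset\Omega^+$.*

(iii) *For an admissible quadruple, $\Omega^-=\Omega^+$ if and only if every $\sigma\in\Sigma$ is injective.*

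*Proof.* (i) Only the existence of $\theta$ needs proof. Some positive integer equals $\sum_{i=1}^n r_ia_i(1-a_i)$, with $r_i\in R$ and weights $a_i$. So no $\sigma\in\Sigma$ annihilates all the $a_i(1-a_i)$. Then $\theta=\sum_i\big(a_i(1-a_i)\big)^n$ satisfies $0<\sigma(\theta)\leqslant n4^{-n}<1$.

(ii) Regard $R$ as a subring of $C(\Sigma)$, with the supremum norm, and fix a positive integer $m\in\mathfrak a$. By Lemma 4, integer polynomials in $\theta$ approximate every real constant. The Stone-Weierstrass theorem therefore shows that $R$ is dense in $C(\Sigma)$. Since $mR\subset\mathfrak a$, every coset of $\mathfrak a$ is dense too. Thus every class in $\mathcal B$ meets $\Omega^-\setminus\{0,1\}$. Both $\Omega^-$ and $\Omega^+$ lie in $[0,1]$ and are closed under (1), so they are weight sets.

If $\Omega$ has the given quadruple, then $\Omega^-\subset\Omega\subset\Omega^+$ by Theorem 1 and Lemma 2. Conversely, assume these inclusions, and let $(R',\mathfrak a',\mathcal B',\Sigma')$ be the quadruple of $\Omega$. Choose $u\in\mathfrak a$ with $\|u-1/2\|<1/4$. Then
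$$u,\ u+d\in\Omega\quad\text{whenever }d\in\mathfrak a,\ \|d\|<1/4.\tag{5}$$

By density, each element of $\mathfrak a$ is a finite sum of such elements $d$. Hence $\mathfrak a\subset R'$. As $\Omega$ maps onto $\mathcal B$, condition (b) gives $R'=R$.

Clearly $\Sigma\subset\Sigma'$. Let $\tau\in\Sigma'$. By (5), $|\tau(d)|\leqslant1$ for $d\in\mathfrak a$ with $\|d\|<1/4$. Taking $d=mkr$, for $r\in R$ and positive integers $k$, shows that $\tau$ is continuous on $R$. It extends to a ring homomorphism $C(\Sigma)\to\mathbb R$, which must be evaluation at a point. Thus $\Sigma'=\Sigma$.

Clearly $\mathfrak a'\subset\mathfrak a$. The ideal $\mathfrak a'$ contains $u(1-u)R$, which is dense in $C(\Sigma)$. By (5), every element of $\mathfrak a$ is therefore congruent modulo $\mathfrak a'$ to an element of $\Omega$. So $\mathfrak a/\mathfrak a'$ consists of idempotents. If it contained some $e\neq0$, then $e(R/\mathfrak a')$ would be a nonzero Boolean ring, and would map onto $\mathbb F_2$. Composing with $r\mapsto er$ would contradict (a). Hence $\mathfrak a'=\mathfrak a$, and then $\mathcal B'=\mathcal B$.

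(iii) For injective $\sigma$, the relation $\sigma(\beta)\in\{0,1\}$ implies $\beta\in\{0,1\}$. This proves sufficiency. If instead $\sigma(r)=0$ with $\sigma\in\Sigma$ and $r\neq0$, then $mr^2\theta^k\in\Omega^+\setminus\Omega^-$ for large $k$. ∎

**Corollary 2.** *The map $(R,\mathfrak a,\mathcal B,\Sigma)\mapsto\Omega^+$ is a bijection from the admissible quadruples for which $\mathbb QR$ is a field onto the weight sets whose rational span is a field. The weight sets of algebraic numbers correspond to the rings $R$ of algebraic numbers.*

*Proof.* The rational span of a weight set is $\mathbb QR$. If this is a field, every nonzero ideal of $R$ contains a positive integer. Then the characteristic is finite and all homomorphisms $R\to\mathbb R$ are injective, so Theorem 3 applies. ∎

**Example 1.** Suppose that $K=\mathbb QR$ is a number field. If $R$ is not discrete in $\mathbb R^\Sigma$, the square of a small nonzero element serves as $\theta$. If it is discrete, it is a free abelian group of rank $[K:\mathbb Q]\leqslant|\Sigma|$. Then $R$ is an order in a totally real field and $\Sigma$ consists of all its embeddings. In this case no $\theta$ exists, since its norm would be an integer in $(0,1)$.

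For $K=\mathbb Q$ we recover the classification in [12]. The weight sets are
$$\{\beta\in R\cap[0,1]\mid\beta\equiv0\text{ or }1\ (\mathrm{mod}\ m_lR)\text{ for each }l\},$$
where $\mathbb Z\neq R\subset\mathbb Q$ and the $m_l$ are finitely many pairwise coprime positive integers.

In higher degree, $\Sigma$ matters. Let $\alpha=(5+\sqrt5)/10$, so that $\alpha(1-\alpha)=1/5$ and $\mathfrak a=R=\mathbb Z[\alpha]$. The weights generated by $\alpha$ are the elements of $R$ that lie in $[0,1]$ together with their conjugates. They do not include $(\sqrt5-1)/2=5\alpha-3$.

Next we consider size. An analytic proper subring of $\mathbb R$ has Hausdorff dimension zero [4]. By Theorem 2, any set whose weights include an analytic set of positive dimension is therefore convex. When $B$ itself is regular, no regularity of $\Omega(B)$ is required. For the different question of the size of a midpoint convex set, see [9].

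Put $\pi_t(u,v)=tu+(1-t)v$ for $t\in[0,1]$, and let $\dim$ denote Hausdorff dimension. We use two results on an analytic set $X\subset\mathbb R^2$ of dimension $d$.

- If $0<d<2$, then $\{t\mid\dim\pi_t(X)\leqslant d/2\}$ has dimension zero (Bourgain [2]; see also [10]).
- If $d>1$, then $\{t\mid\pi_t(X)\text{ is Lebesgue null}\}$ has dimension at most $2-d$ (Falconer [5]).

**Theorem 4.** (i) *If $B$ meets every line in an analytic set and $\dim\Omega(B)>0$, then $B$ is convex.*

(ii) *Let $h$ be continuous, concave and strictly increasing on $[0,1]$, with $h(0)=0$. Suppose that $h(r)/r^\varepsilon$ is unbounded near $0$ for every $\varepsilon>0$. Then there is a nonconvex $\sigma$-compact set $B\subset\mathbb R$ such that $\Omega(B)$ has positive Hausdorff $h$-measure.*

*Proof.* (i) Take distinct $x,y\in B$, and let $S=\{s\in[0,1]\mid sx+(1-s)y\in B\}$. This set is analytic and contains $\Omega(B)$. Moreover $\pi_t(S\times S)\subset S$ for $t\in\Omega(B)$, and
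$$d=\dim(S\times S)\geqslant2\dim S>0.$$
Bourgain's theorem forces $d=2$. Falconer's theorem then shows that $S$ has positive measure. By the Steinhaus theorem, $tS+(1-t)S\subset S$ contains an interval for $t\in\Omega(B)\cap(0,1)$. A nearly convex set contains the segment joining any of its points to an interior point [11, Proposition 1]. As $0,1\in S$, we get $S=[0,1]$.

(ii) Normalise $h(1)=1$, and put $m_n=\lfloor-\log_2h(2^{-n})\rfloor$. Then $m_n\to\infty$. Concavity gives $m_n-m_{n-1}\in\{0,1\}$, and the hypothesis gives $\liminf m_n/n=0$. Let $C$ be the compact set of sums $\sum_{n\geqslant1}\varepsilon_n2^{-n}$ with integers $0\leqslant\varepsilon_n\leqslant m_n-m_{n-1}$.

The set $C$ is covered by $2^{m_n}$ dyadic intervals of length $2^{-n}$. The natural measure on $C$ gives each of them mass $2^{-m_n}\leqslant2h(2^{-n})$. By the mass distribution principle, $C$ has positive $h$-measure. The same coverings show that $\dim C^k=0$ for all $k$. Hence $B=\mathbb Z[C]$, a countable union of polynomial images of the sets $C^k$, is $\sigma$-compact and has dimension zero. It is not convex, and $C\subset\Omega(B)$. ∎

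## 4. Alternative Theorems and Weak E-minimisers

We adopt the setting of [11]. The topological vector spaces $Y,Z,W$ carry pointed convex cones $Y_+,Z_+,W_+$, with dual cones $Y_+^*,Z_+^*,W_+^*$. The cones $Y_+$ and $Z_+$ have nonempty interiors. **Throughout this section $W$ is finite dimensional**, with its usual topology. Let $F,G,H$ be maps from a nonempty set $D$ to the nonempty subsets of $Y,Z,W$ respectively. Put
$$J(x)=G(x)\times H(x),\qquad U_+=Z_+\times W_+,\qquad M_J=J(D)+(\operatorname{int}Z_+)\times W_+.$$
An inequality involving sets is required for all their elements.

**Definition 4.** A number $\alpha\in(0,1)$ is a *weight of $J$* if there is $u\in\operatorname{int}Z_+$ such that
$$\varepsilon(u,O)+\alpha J(x_1)+(1-\alpha)J(x_2)\subset J(D)+U_+$$
for all $x_1,x_2\in D$ and $\varepsilon>0$. Weights of $(F,G,H)$ are defined by putting $Y\times Z$ in place of $Z$.

A map is nearly semiconvexlike when it has a weight. By [11, Proposition 5], whose proof leaves $\alpha$ unchanged, $\alpha$ is a weight of $J$ if and only if $\alpha\in\Omega(M_J)$.

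**System 1.** There is $x\in D$ with $-G(x)\cap\operatorname{int}Z_+\neq\emptyset$ and $-H(x)\cap W_+\neq\emptyset$.

**System 2.** There is a nonzero $(z^*,w^*)\in Z_+^*\times W_+^*$ with $\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\geqslant0$ for all $x\in D$.

System 1 is solvable exactly when $O\in M_J$. By [11, Theorem 1], at least one of the systems is solvable if $J$ has a weight and $J(D)+U_+$ has an interior point.

**Lemma 5.** *If $O\notin\operatorname{conv}M_J$, then System 2 has a solution.*

*Proof.* Put $C=\operatorname{conv}M_J$, so that $C+U_+\subset C$. Suppose first that the projection of $C$ to $W$ lies in an affine hyperplane. Then some nonzero functional $(O,w^*)$ is constant and nonnegative on $C$.

Otherwise $C$ contains the graph of an affine map $\lambda:\Delta\to Z$, where $\Delta$ is a full dimensional simplex in $W$. Hence $C$ contains the nonempty open set
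$$\{(z,w)\mid w\in\operatorname{int}\Delta,\ z-\lambda(w)\in\operatorname{int}Z_+\}.$$
The separation theorem again gives a nonzero continuous functional that is nonnegative on $C$.

In either case the functional solves System 2, because $C+U_+\subset C$ and $J(D)\subset\operatorname{cl}C$. ∎

**Theorem 5.** *The following statements about $A$ are equivalent.*

(i) $\mathbb Z[A]=\mathbb R$.

(ii) *Whenever $\dim W<\infty$ and every element of $A$ is a weight of $J$, at least one of Systems 1 and 2 has a solution.*

*Proof.* Under (i), the set $M_J$ is convex by Theorem 2, so Lemma 5 gives (ii).

If (i) fails, choose $\xi\notin\mathbb Z[A]$. Take $D=\xi+\mathbb Z[A]$, $Z=W=\mathbb R$, $Z_+=[0,\infty)$, $W_+=\{0\}$, $G(x)=\{-1\}$ and $H(x)=\{x\}$. Every element of $A$ is a weight of $J$. System 1 has no solution, since $0\notin D$. As $D$ is unbounded in both directions, the conditions $z^*\geqslant0$ and $-z^*+w^*x\geqslant0$ on $D$ force $w^*=z^*=0$. ∎

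The multiplier rule depends on quotients of weights. Put
$$T=\{s/t\mid s,t\in\langle A\rangle,\ t\neq0\},$$
and let $\Gamma$ be the multiplicative group generated by the numbers $a$ and $1-a$, $a\in A$.

A *place* is a ring homomorphism $\phi$ from a valuation ring of the field $\mathbb R$ to $\mathbb C$, with the maximal ideal as kernel, extended by the value $\infty$ elsewhere. By Chevalley's extension theorem, every homomorphism from a subring of $\mathbb R$ to $\mathbb C$ extends to a place [15, Chapter VII, §3]. We call $\phi$ *$A$-positive* if $\phi(\Gamma)\subset[0,\infty]$.

**Lemma 6.** *We have $T=[0,\infty)$ if and only if the inclusion $\mathbb R\to\mathbb C$ is the only $A$-positive place.*

*Proof.* The set $T$ is closed under products and quotients. It is closed under sums, since for $s,t\in\langle A\rangle$ and $\alpha\in A$ we have
$$s+t=\frac{\alpha\cdot(1-\alpha)s+(1-\alpha)\cdot\alpha t}{\alpha(1-\alpha)}.$$

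*Necessity.* The property that $t$ and $1-t$ are both finite, possibly empty, sums of elements of $\Gamma$ is preserved by (1). So every positive element of $T$ is a quotient of two such sums. Let $\phi$ be $A$-positive, and divide both sums by a term of least valuation among all their terms. Their images under $\phi$ are then finite, nonnegative and not both zero. Hence $\phi(T)\subset[0,\infty]$.

Suppose that $T=[0,\infty)$. If $\phi(r)=\infty$ for some $r>0$, then $\phi(n/r-1)=-1$ for an integer $n>r$, which is impossible. Thus $\phi$ is a ring endomorphism of $\mathbb R$, and hence the identity.

*Sufficiency.* By Lemma 1, $\Omega'=\{t\in T\mid1-t\in T\}$ is a weight set containing $A$ and $1/2$. Let $(R',\mathfrak a',\mathcal B',\Sigma')$ be its quadruple. Then $\mathfrak a'=R'$.

Extend $\sigma\in\Sigma'$ to a place $\phi$. For $\gamma\in\Gamma$ we have $1/(1+\gamma)\in\Omega'$, and so $\phi(\gamma)\in[0,\infty]$. By hypothesis, $\sigma$ is the inclusion. Theorem 1 now gives $\Omega'=R'\cap[0,1]$. Consequently $T$ contains every positive element of the fraction field $K$ of $R'$.

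Suppose that $\xi\in\mathbb R\setminus K$. There is a $K$-homomorphism $K[\xi]\to\mathbb C$ that moves $\xi$: send it to another conjugate if it is algebraic over $K$, and to $\xi+1$ otherwise. A place extending this homomorphism fixes $\Gamma\subset K$, so it is $A$-positive. This contradiction shows that $K=\mathbb R$. ∎

Consider the problem
$$\min F(x)\quad\text{subject to}\quad-G(x)\cap Z_+\neq\emptyset,\quad-H(x)\cap W_+\neq\emptyset.\tag{P}$$
Let $E\subset Y$ be convex with $O\in E$. A pair $(x_0,y_0)$, with $x_0$ feasible and $y_0\in F(x_0)$, is a *weak $E$-minimiser* if $y_0-F(x)-E$ misses $\operatorname{int}Y_+$ for every feasible $x$. Our constraint qualification is that System 2 has no solution. It is implied by the interior condition of [11, Theorem 3].

**Theorem 6.** *The following statements about $A$ are equivalent.*

(i) *The inclusion is the only $A$-positive place.*

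(ii) *Every positive real number is a quotient of two elements of $\langle A\rangle$.*

(iii) *Whenever $\dim W<\infty$, every element of $A$ is a weight of $(F,G,H)$, and System 2 has no solution, each weak $E$-minimiser $(x_0,y_0)$ of* (P) *admits $(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W_+^*$ with $y^*\neq O$ and*
$$\langle F(x)+E,y^*\rangle+\langle G(x),z^*\rangle+\langle H(x),w^*\rangle\geqslant\langle y_0,y^*\rangle,\quad\forall x\in D.\tag{6}$$

*Proof.* Statements (i) and (ii) are equivalent by Lemma 6.

Assume (ii), and put
$$M=\bigcup_{x\in D}\big(F(x)+E-y_0\big)\times G(x)\times H(x)+(\operatorname{int}Y_+)\times(\operatorname{int}Z_+)\times W_+.$$
Since $E$ is convex, $\langle A\rangle\subset\Omega(M)$. Weak $E$-minimality gives $O\notin M$. Fix $v\in(\operatorname{int}Y_+)\times(\operatorname{int}Z_+)\times\{O\}$. As $x_0$ is feasible and $O\in E$, we have $\varepsilon v\in M$ for all $\varepsilon>0$.

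Suppose that $O=\sum_{i=1}^n\lambda_im_i$, with $m_i\in M$, $\lambda_i>0$ and $\sum\lambda_i=1$. Choose $\delta>0$ such that all the $m_i-\delta v$ lie in $M$. By iterating one weight $\alpha\in A$, we obtain numbers $\mu_i>0$ with $\sum\mu_i=1$ and $\sum\mu_iM\subset M$.

By (ii), after passing to a common denominator, we can write $\lambda_i/\mu_i=s_i/s$ with $s_i,s\in\langle A\rangle$. Multiplying $s$ and the $s_i$ by $\alpha$, we may assume that $0<s<1$. Then $\sum\mu_is_i=s$, and $M$ contains
$$\sum_i\mu_i\big(s_i(m_i-\delta v)+(1-s_i)\varepsilon v\big)=\big((1-s)\varepsilon-s\delta\big)v.$$
For $\varepsilon=s\delta/(1-s)$ this point is $O$, a contradiction.

Thus $O\notin\operatorname{conv}M$. Lemma 5, with $Y\times Z$ in place of $Z$, gives a nonzero triple satisfying (6). If $y^*=O$, then $(z^*,w^*)$ solves System 2. Hence $y^*\neq O$, and (iii) holds.

Now suppose that some $\xi>0$ lies outside $T$. Take $D=T\times T$, $Y=Z=W=\mathbb R$, $Y_+=Z_+=[0,\infty)$, $W_+=E=\{0\}$, and
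$$F(s,t)=\{-s-t\},\qquad G(s,t)=\{-1\},\qquad H(s,t)=\{s\xi-t\}.$$
These maps are affine and $A\subset\Omega(D)$, so every element of $A$ is a weight of $(F,G,H)$. The only feasible point is $(0,0)$, which therefore gives a weak $E$-minimiser with $y_0=0$.

Evaluating (6) at $(0,0)$, $(1,0)$ and $(0,1)$ gives $z^*=0$, $\xi w^*\geqslant y^*$ and $-w^*\geqslant y^*$. Hence $y^*=w^*=0$. The same computation with $y^*=0$ shows that System 2 has no solution. So (iii) fails. ∎

The conditions we have found satisfy
$$\mathbb Z[A]=\mathbb R\ \Longrightarrow\ T=[0,\infty)\ \Longrightarrow\ \mathbb Q(A)=\mathbb R.$$
By Kuhn's theorem, the last condition already forces convexity of real-valued functions on convex domains. Neither implication can be reversed.

**Example 2.** Extend the homomorphism $\mathbb Q[\pi]\to\mathbb C$, $\pi\mapsto0$, to a place $\phi$. Let $V$ be its valuation ring and $\mathfrak m$ the maximal ideal, so that $\mathbb Q\subset V\neq\mathbb R$.

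For $A=V\cap(0,1)$, every positive real number is a quotient of two elements of $A$, while $\mathbb Z[A]\subset V$. Thus the multiplier rule of Theorem 6 holds for these weights, but the alternative of Theorem 5 does not.

For $A=(1/2+\mathfrak m)\cap(0,1)$, the field $\mathbb Q(A)$ contains the rational vector space $\mathfrak m$. It therefore contains $V\subset\pi^{-1}\mathfrak m$, and equals $\mathbb R$. However, $\phi(a)=\phi(1-a)=1/2$ for all $a\in A$. So $\phi$ is $A$-positive, and the multiplier rule fails for these weights.
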